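\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\declaretheorem[style=plain]{proposition}
\declaretheorem[style=plain,numberwithin=section]{lemma}
\declaretheorem[style=definition]{definition}
\declaretheorem[style=definition,numberwithin=section]{assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\sF}{\mathbb{F}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\clF}{\overline{\mathbb{F}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gp}{\mathbf{f}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\nH}[1]{\lVert #1\rVert_{\sH}}
\newcommand{\nB}[1]{\lVert #1\rVert_{\sB}}
\newcommand{\fsp}{\textsc{FSP-Laplace}}

\title{Context Points Suffice: A Short Proof of the\\ Weak-Mode Theorem for Function-Space Priors}
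\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing a neural network with the norm of a reproducing kernel Hilbert space (RKHS) can be read as maximum-a-posteriori estimation under a Gaussian process prior.
Cinquin et al.\ justify this reading for their method \fsp{} in two steps: the weak modes of a relaxed posterior are the minimizers of a penalized objective, and these minimizers accumulate at solutions of the training problem.
Their proof rests on a theorem of Lambley and on weak compactness arguments.
We give a direct proof of both steps.
Writing the RKHS norm as a supremum over finite sets of context points, we derive the small-ball asymptotics at every point of the path space, and all the compactness that is needed, from one two-sided estimate.
The only results quoted from Gaussian measure theory are Anderson's inequality and Fernique's theorem, and no weak topology is used.
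The proof gives convergence in RKHS norm in place of weak convergence, removes a Heine--Borel assumption, and identifies the exact closedness condition on the network class.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian process (GP) priors let a modeler state beliefs about a function, such as its smoothness, that would be hard to state about the weights of a network.
The \fsp{} method of Cinquin, Pf\"ortner, Fortuin, Hennig, and Bamler \cite{fsp} imposes such a prior by adding a squared RKHS norm to the training loss.
Its main theoretical result \cite[Propositions 1 and 2]{fsp} explains in what sense this computes a maximum-a-posteriori (MAP) estimate.
If the requirement that the function be a network is relaxed to a penalty, the posterior has weak modes, and they are exactly the minimizers of the penalized objective.
As the penalty grows, a subsequence of these modes tends to a minimizer over the network class.

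\paragraph{The case for a direct proof.}
The first half of the result is obtained in \cite{fsp} by invoking Theorem~1.1 of Lambley \cite{lambley}, which contains the difficulty.
Lambley also gives a shorter argument for weak modes alone, and this is the simplest complete route that we know of.
It treats three questions separately.
For centers in the RKHS, the asymptotic mass of small balls is quoted from the literature.
For centers outside it, the mass is shown to be negligible by means of a minimum-norm projection, a random series expansion of the prior, and weak compactness.
Existence of minimizers uses weak compactness and the compact embedding of the RKHS.
For the second half, \cite{fsp} combines the compact embedding with the theorems of Banach--Alaoglu and Eberlein--\v{S}mulian and two lemmas on distances to sets.

This paper answers all three questions with one estimate, whose two sides take one line each to prove.
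The upper bound comes from shifting the prior by a finite kernel expansion, and it holds whether or not the center lies in the RKHS.
The lower bound shows that balls around points of bounded RKHS norm have uniformly positive mass, which forces compactness.
The individual tools are classical and are credited in Section~\ref{sec:related}; the simplification lies in how few of them are needed.
Our contributions are these:
\begin{enumerate}
\item We prove both propositions of \cite{fsp} without quoting any result on modes, on small-ball limits, or on compactness of the RKHS embedding.
\item We strengthen weak convergence of the modes to convergence in RKHS norm.
\item We replace the closedness and Heine--Borel assumptions on the network class by one condition that is necessary and sufficient. This also corrects an oversight in how closedness is stated in \cite{fsp}.
\end{enumerate}

\section{Preliminaries: weak modes under Gaussian process priors}
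\label{sec:prelim}

Let $\gp\sim\mathcal{GP}(\mu,\Sigma)$ be a process on a set $\sX$ with values in $\R^{d'}$, and let $\gamma$ be its law on a separable Banach space $\sB$ of functions.
We write $\sH$ for the RKHS of $\Sigma$ and $B_r(f)$ for the open ball of radius $r$ around $f$ in $\sB$, with $B_r:=B_r(0)$.
The data enter through a potential $\Phi\colon\sB\to\R$, typically the negative log-likelihood.
The functions that the network can represent form a set $\sF\subset\sB$.
Its closure in $\sB$ is $\clF$, and $d(f,\sF):=\inf_{g\in\sF}\nB{f-g}$.
The standing assumptions are listed in Appendix~\ref{sec:assumptions}.

The training objective and its relaxation with parameter $\lambda>0$ are
\begin{equation}
R(f):=\Phi(f)+\tfrac12\nH{f-\mu}^2,
\qquad
R^\lambda(f):=R(f)+\frac{d(f,\sF)^2}{2\lambda^2}
\qquad(f\in\sH),
\end{equation}
and we set both to $+\infty$ on $\sB\setminus\sH$.
The relaxed posterior is
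\begin{equation}
\rP^\lambda(\mathrm df)\propto e^{-\Phi^\lambda(f)}\,\gamma(\mathrm df),
\qquad\text{where}\quad
\Phi^\lambda:=\Phi+\frac{d(\,\cdot\,,\sF)^2}{2\lambda^2}.
\end{equation}

\begin{definition}[Weak mode {\cite[Definition 2.1]{lambley}}]
A point $g\in\sB$ is a \emph{weak mode} of a Borel probability measure $\nu$ on $\sB$ if $\nu(B_r(g))>0$ for every $r>0$ and
\[
\limsup_{r\downarrow0}\frac{\nu(B_r(f))}{\nu(B_r(g))}\le1
\qquad\text{for every } f\in\sB .
\]
\end{definition}

\section{Context points: weak modes from one small-ball estimate}
\label{sec:main}

\subsection{MAP estimation in function space}

The first statement identifies the modes of the relaxed posterior.

\begin{restatable}{proposition}{PropModes}
\label{prop:modes}
Under Assumptions~\ref{asm:gp} and~\ref{asm:potential}, suppose that $\sF\neq\emptyset$ and $\lambda>0$.
Then $R^\lambda$ attains its minimum on $\sH$, and a point of $\sB$ is a weak mode of $\rP^\lambda$ if and only if it is such a minimizer.
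\end{restatable}

The second follows these modes as the relaxation is removed.

\begin{restatable}{proposition}{PropLimit}
\label{prop:limit}
Under Assumptions~\ref{asm:gp} and~\ref{asm:potential}, suppose that $\sH\cap\sF\neq\emptyset$.
For positive numbers $\lambda_n\to0$, let $f_n$ minimize $R^{\lambda_n}$.
Then a subsequence of $(f_n)$ converges in the norm of $\sH$ to a minimizer $f^\star$ of $R$ on $\sH\cap\clF$.
Under Assumption~\ref{asm:closed}, $f^\star$ lies in $\sH\cap\sF$ and minimizes $R$ there.
\end{restatable}

Complete proofs are in Appendix~\ref{sec:proofs}. We describe the idea here for $\mu=0$.

\subsection{The idea of the proof}
\label{sec:idea}

\paragraph{The RKHS norm as a supremum.}
Finitely many context points $x_j\in\sX$ and coefficients $a_j\in\R^{d'}$ define a functional and a kernel expansion,
\[
\ell(f)=\sum_j a_j^\top f(x_j),
\qquad
k_\ell=\sum_j\Sigma(\,\cdot\,,x_j)\,a_j .
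\]
Let $\cL$ be the vector space of all such functionals.
By the definition of an RKHS, the $k_\ell$ are dense in $\sH$ and $\ell(h)=\langle k_\ell,h\rangle_{\sH}$ for $h\in\sH$.
For any function $f\colon\sX\to\R^{d'}$, put
\begin{equation}
\label{eq:I}
I_\ell(f):=\ell(f)-\tfrac12\nH{k_\ell}^2,
\qquad
I(f):=\sup_{\ell\in\cL}I_\ell(f).
\end{equation}
Then $I=\frac12\nH{\cdot}^2$ on $\sH$ and $I=+\infty$ elsewhere (Lemma~\ref{lem:sup}).
For a fixed context set $C$ with invertible Gram matrix, maximizing over the coefficients gives $\frac12 f(C)^\top\Sigma(C,C)^{-1}f(C)$, the regularizer that \fsp{} evaluates during training.

\paragraph{One estimate, used twice.}
For all $f\in\sB$, $\ell\in\cL$, and $r>0$, we show that
\begin{equation}
\label{eq:sandwich}
e^{-I(f)}\;\le\;\frac{\gamma(B_r(f))}{\gamma(B_r)}\;\le\;e^{-I_\ell(f)+r\lVert\ell\rVert},
\end{equation}
where $\lVert\ell\rVert$ is the norm in the dual of $\sB$ and $e^{-\infty}=0$ (Lemma~\ref{lem:balls}).
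Letting $r\downarrow0$ first and optimizing over $\ell$ afterwards shows that the ratio tends to $e^{-I(f)}$ at every $f\in\sB$.
Hence $e^{-R^\lambda}$ acts as a density for $\rP^\lambda$, and modes are minimizers.
Moreover, a probability measure has room for only finitely many disjoint balls of a given mass, so the lower bound makes the sublevel sets of $R$ and $R^\lambda$ compact in $\sB$ (Lemma~\ref{lem:compact}).
This gives both the existence of modes and their convergence.

\section{Related work}
\label{sec:related}

\paragraph{MAP estimation under Gaussian priors.}
Small-ball MAP estimators were developed by Dashti et al.\ \cite{dashti}, and weak modes by Helin and Burger \cite{helin}.
Ayanbayev et al.\ \cite{ayanbayev} showed that weak modes are the minimizers of an Onsager--Machlup functional whenever balls centered outside its domain are negligible.
Lambley \cite{lambley} verified this for centered Gaussian priors of full support on separable Banach spaces; see \cite{lst} for a recent account.
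Our last step, from the small-ball limit to Proposition~\ref{prop:modes}, is the elementary argument of \cite[Proposition 4.1]{ayanbayev} and \cite[Proposition 2.6]{lambley}, which we write out.
The difference lies in the steps before it.
We need neither the explicit Anderson inequality \cite[Proposition 3.1]{lambley} nor full support.
Since we shift by kernel expansions, we also need not identify $\sH$ with the Cameron--Martin space of $\gamma$.
Lambley's theorem covers strong modes as well, which are not part of the result of \cite{fsp} and are not treated here.

\paragraph{Gaussian measures of shifted balls.}
The Gaussian small-ball limit is classical and goes back to Borell \cite{borell}; see also \cite[Section 4.7]{bogachev}.
So is the lower bound in \eqref{eq:sandwich}, with its proof by symmetry \cite{borell,kll}.
Combining a shift along a continuous functional with Anderson's inequality is a known device in small-deviation theory \cite{deacosta,kll}, and such shifts have also been used for MAP estimators \cite{wacker}.
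Counting disjoint balls is the idea by which Kuelbs and Li \cite{kuelbsli} relate small balls to metric entropy.
Lemma~\ref{lem:sup} is a form of the usual membership criterion for an RKHS \cite[Chapter 3]{paulsen}.
Lemma~\ref{lem:shift} is the Cameron--Martin formula, with the short proof presented in \cite[Lemma 3.2]{vdv}.
We prove each of these in the form we use, so that the whole argument is visible.

\paragraph{Relaxing hard constraints.}
The relaxation in \cite{fsp} follows Chen et al.\ \cite{chen21}, who later studied the small-noise limit of MAP estimators for finitely many nonlinear observations \cite{chen24}.
Related limits appear in \cite[Section 4]{dashti}.
Our proof of Proposition~\ref{prop:limit} starts from the same comparison with a feasible point as that in \cite{fsp}, but then works inside one compact subset of $\sB$.
The passage to norm convergence is the familiar parallelogram argument.

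\section{Conclusion}

The mode theory behind \fsp{} follows from the estimate \eqref{eq:sandwich}, applied with the same context points that the method uses for training.
The resulting proof is short, assumes less about the network class, and gives convergence in RKHS norm.
We do not address the further conjecture in \cite{fsp} that the limit points are weak modes of the posterior conditioned on $\sF$.
Constrained minimizers and modes of conditional measures can differ even in finite dimensions \cite{dacosta}.

\appendix
\section*{Appendix}
\section{Theory}

\subsection{Assumptions and their scope}
\label{sec:assumptions}

\begin{assumption}
\label{asm:gp}
$\sB$ is a real separable Banach space of functions $\sX\to\R^{d'}$ on which point evaluations are continuous.
The process $\gp\sim\mathcal{GP}(\mu,\Sigma)$, defined on $(\Omega,\mathcal A,\rP)$, is a Borel measurable Gaussian random element of $\sB$, and $\mu\in\sH$.
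\end{assumption}

\begin{assumption}
\label{asm:potential}
$\Phi\colon\sB\to\R$ is continuous, and $\Phi+\eta\nB{\cdot}^2$ is bounded below for every $\eta>0$.
\end{assumption}

These are Assumptions A.1 and A.2 of \cite{fsp}.
The condition $\mu\in\sH$ is implicit there, since the objective is real-valued on $\sH$.

\begin{assumption}
\label{asm:closed}
$\sH\cap\clF=\sH\cap\sF$.
\end{assumption}

This holds whenever $\sF$ is closed in $\sB$.
Assumption A.3 of \cite{fsp} asks instead that $\sH\cap\sF$ be nonempty, be closed in $\sB$, and have the Heine--Borel property.
When $\sF\subset\sH$, as \cite{fsp} assumes in developing its method, that assumption makes $\sF$ closed and so implies ours.
Ours also holds in the case used there to justify the assumption, where $\sF$ is the continuous image of a compact set of weights.

When $\sF\not\subset\sH$, the proof in \cite{fsp} uses closedness of $\sF$ itself, to pass from $d(f^\star,\sF)=0$ to $f^\star\in\sF$.
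The printed condition on $\sH\cap\sF$ does not suffice for this step, and Assumption~\ref{asm:closed} is exactly what is needed.
Indeed, suppose that $g\in(\sH\cap\clF)\setminus\sF$, and take $\mu=g$ and $\Phi=0$.
Then $g$ is the only minimizer of every $R^\lambda$, so the limit is not in $\sF$.
For an example that satisfies the printed condition, take Brownian motion in $C([0,1])$ and the network $x\mapsto w_1x+w_2$ with weights in $\{(1,0)\}\cup\{(0,t):t>0\}$.
Functions in $\sH$ vanish at $0$, so $\sH\cap\sF$ consists of the single function $\Sigma(\,\cdot\,,1)\colon x\mapsto x$, while $g=0$ lies in $(\sH\cap\clF)\setminus\sF$.
Thus Proposition~\ref{prop:limit} covers every kernel and network class for which the conclusion in \cite{fsp} holds for all means and potentials.

\subsection{Proofs}
\label{sec:proofs}

We may assume $\mu=0$, by replacing $\gp$, $\Phi$, $\sF$ with $\gp-\mu$, $\Phi(\,\cdot+\mu)$, $\sF-\mu$.
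Here $\mu\in\sB$, since it is the Bochner mean of $\gp$, which exists by Fernique's theorem below.
The translation preserves the assumptions, because $\mu\in\sH$ and $\nB{f+\mu}^2\le2\nB{f}^2+2\nB{\mu}^2$.
The law $\gamma$ is then centered and symmetric.
We quote two facts about Gaussian measures on separable Banach spaces.
\begin{itemize}
\item \emph{Fernique's theorem} \cite[Section 2.8]{bogachev}: $\int e^{\eta\nB{f}^2}\gamma(\mathrm df)<\infty$ for some $\eta>0$.
\item \emph{Anderson's inequality} \cite[Theorem 2.8.10]{bogachev}: if $\gamma$ is centered, then $\gamma(B_r(f))\le\gamma(B_r)$ for all $f\in\sB$ and $r>0$.
\end{itemize}
The first gives $\sigma^2:=\E\nB{\gp}^2<\infty$.
The second gives $\gamma(B_r)>0$, since countably many balls of radius $r$ cover $\sB$.
We use the notation $\cL$, $k_\ell$, $I_\ell$, $I$ of Section~\ref{sec:idea}.
The first two lemmas are textbook facts, proved here for completeness.

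\begin{lemma}
\label{lem:sup}
$I(f)=\frac12\nH{f}^2$ if $f\in\sH$, and $I(f)=+\infty$ otherwise.
\end{lemma}
\begin{proof}
For $f\in\sH$ we have $I_\ell(f)=\frac12\nH{f}^2-\frac12\nH{f-k_\ell}^2$, and the $k_\ell$ are dense.
Conversely, let $I(f)<\infty$.
Optimizing $I_{t\ell}(f)\le I(f)$ over $t\in\R$ gives $\ell(f)^2\le2I(f)\nH{k_\ell}^2$.
So $k_\ell\mapsto\ell(f)$ is a well-defined bounded linear functional, and it is represented by some $h\in\sH$.
Then $\ell(f)=\ell(h)$ for all $\ell\in\cL$, that is, $f=h$.
\end{proof}

Since $\E[\ell(\gp)^2]=\nH{k_\ell}^2$, the map $k_\ell\mapsto\ell(\gp)$ extends to a linear isometry $U\colon\sH\to L^2(\rP)$.

\begin{lemma}
\label{lem:shift}
Every $h\in\sH$ lies in $\sB$, with $\nB{h}\le\sigma\nH{h}$, and for Borel sets $A\subset\sB$,
\begin{equation}
\label{eq:shift}
\gamma(A-h)=\E\bigl[\mathbf 1_A(\gp)\,e^{Uh-\nH{h}^2/2}\bigr].
\end{equation}
\end{lemma}
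\begin{proof}
Applying any $\ell\in\cL$ to the Bochner integral $\E[(Uh)\gp]\in\sB$ gives $\E[Uh\,Uk_\ell]=\ell(h)$.
So this integral equals $h$, and Cauchy--Schwarz gives the norm bound.
For $\varphi$ in the dual of $\sB$, the pair $(\varphi(\gp),Uh)$ is centered Gaussian, being an $L^2$-limit of such pairs, and $\E[\varphi(\gp)\,Uh]=\varphi(h)$.
Hence
\[
\E\bigl[e^{i\varphi(\gp)}e^{Uh-\nH{h}^2/2}\bigr]
=e^{i\varphi(h)-\E[\varphi(\gp)^2]/2}
=\E\bigl[e^{i\varphi(\gp+h)}\bigr].
\]
The two sides of \eqref{eq:shift} are therefore measures with the same characteristic functional.
\end{proof}

\begin{lemma}
\label{lem:balls}
The estimate \eqref{eq:sandwich} holds, and $\lim_{r\downarrow0}\gamma(B_r(f))/\gamma(B_r)=e^{-I(f)}$ for every $f\in\sB$.
\end{lemma}
\begin{proof}
For the upper bound, use Anderson's inequality and then \eqref{eq:shift} with $h=k_\ell$:
\[
\gamma(B_r)\ge\gamma(B_r(f)-k_\ell)
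=\int_{B_r(f)}e^{I_\ell}\,\mathrm d\gamma
\ge e^{I_\ell(f)-r\lVert\ell\rVert}\,\gamma(B_r(f)).
\]
By Lemma~\ref{lem:sup}, the lower bound is trivial unless $f\in\sH$.
In that case, symmetry and \eqref{eq:shift} with $h=\pm f$ give
\[
\gamma(B_r(f))=\tfrac12\bigl(\gamma(B_r+f)+\gamma(B_r-f)\bigr)
=e^{-I(f)}\,\E\bigl[\mathbf 1_{B_r}(\gp)\cosh Uf\bigr]
\ge e^{-I(f)}\gamma(B_r).
\]
For the limit, let $r\downarrow0$ in \eqref{eq:sandwich} and use $\inf_\ell e^{-I_\ell(f)}=e^{-I(f)}$.
\end{proof}

\begin{lemma}
\label{lem:compact}
If a potential $\Psi$ satisfies Assumption~\ref{asm:potential}, then $S_c:=\{f\in\sB:\Psi(f)+I(f)\le c\}$ is compact in $\sB$ for every $c\in\R$, and $\Psi+I$ attains a finite minimum.
\end{lemma}
\begin{proof}
As a supremum of continuous functions, $I$ is lower semicontinuous on $\sB$, so $S_c$ is closed.
Choose $\eta>0$ with $\eta\sigma^2\le\frac14$, and $K\in\R$ with $\Psi\ge K-\eta\nB{\cdot}^2$.
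Lemmas~\ref{lem:sup} and~\ref{lem:shift} give $\Psi+I\ge K+\frac12I$, so $I\le2(c-K)$ on $S_c$.
By \eqref{eq:sandwich}, every ball of radius $r$ centered in $S_c$ has mass at least $p_r:=e^{-2(c-K)}\gamma(B_r)>0$.
Hence $S_c$ contains at most $1/p_r$ points with mutual distances at least $2r$.
So $S_c$ is totally bounded, and therefore compact.
The minimum is attained on $S_{\Psi(0)}$, which contains $0$.
\end{proof}

\PropModes*
\begin{proof}
The potential $\Phi^\lambda$ is continuous and at least $\Phi$, so it satisfies Assumption~\ref{asm:potential}.
Thus $Z:=\int e^{-\Phi^\lambda}\mathrm d\gamma\in(0,\infty)$ by Fernique's theorem, and $R^\lambda=\Phi^\lambda+I$ has a minimizer in $\sH$ by Lemma~\ref{lem:compact}.
Continuity of $\Phi^\lambda$ at $f$ and Lemma~\ref{lem:balls} give
\[
\lim_{r\downarrow0}\frac{\rP^\lambda(B_r(f))}{\gamma(B_r)}=\frac{e^{-R^\lambda(f)}}{Z}
\qquad\text{for every } f\in\sB.
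\]
Let $g$ be any minimizer.
The limit is positive at $g$, so all balls around $g$ have positive mass, and
\[
\lim_{r\downarrow0}\frac{\rP^\lambda(B_r(f))}{\rP^\lambda(B_r(g))}=e^{R^\lambda(g)-R^\lambda(f)}\le1
\qquad\text{for every } f\in\sB.
\]
Hence $g$ is a weak mode.
If $f$ is not a minimizer, this limit is less than $1$.
Then either some ball around $f$ is null, or the reciprocal ratio has a limit in $(1,\infty]$.
In both cases $f$ is not a weak mode.
\end{proof}

\PropLimit*
\begin{proof}
Let $m:=\inf_{\clF}R$, which is finite by Lemma~\ref{lem:compact} and $\sH\cap\sF\ne\emptyset$.
Since $R^{\lambda_n}=R$ on $\clF$, minimality of $f_n$ gives
\[
R(f_n)+\frac{d(f_n,\sF)^2}{2\lambda_n^2}\le m .
\]
So $f_n$ lies in the compact set $\{R\le m\}$, and $d(f_n,\sF)^2\le2\lambda_n^2\,(m-\min_{\sB}R)\to0$.
Pass to a subsequence that converges in $\sB$ to some $f^\star\in\{R\le m\}\subset\sH$.
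Then $f^\star\in\clF$, and hence $R(f^\star)=m$.

Along this subsequence, $I(f_n)\le m-\Phi(f_n)\to m-\Phi(f^\star)=I(f^\star)$.
The parallelogram law and lower semicontinuity of $I$ on $\sB$ now give
\[
\limsup_{n\to\infty}\tfrac14\nH{f_n-f^\star}^2
=\limsup_{n\to\infty}\Bigl(I(f_n)+I(f^\star)-2I\bigl(\tfrac{f_n+f^\star}{2}\bigr)\Bigr)\le0 .
\]
Finally, under Assumption~\ref{asm:closed} the sets $\sH\cap\clF$ and $\sH\cap\sF$ coincide.
\end{proof}

\end{document}
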